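\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SIF}{\textnormal{\textsc{SIF}}\xspace}
\newcommand{\SpikeTrim}{\textnormal{\textsc{SpikeTrim}}\xspace}
\newcommand{\TVote}{\textnormal{\textsc{ThresholdVote}}\xspace}
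\newcommand{\NVote}{\textnormal{\textsc{NestedVote}}\xspace}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{Tight Disagreement Bounds for Byzantine Approximate Agreement with Sender-Dependent Spike-Time Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a spike-time interface, each of \(n\) nodes broadcasts one labeled spike per epoch, up to \(f\) nodes are Byzantine, and spike times are read with an error of at most a fraction \(\rho\) of the encoding window. When all nodes use the same affine encoder, the known disagreement guarantees stay above \(2\rho\) however large \(n\) is. We ask what can be gained when the encoder depends on the sender label. We consider deterministic protocols that may start in any state and do not read the epoch number, with \(f\ge1\), \(n\ge3f+1\), and \(0<\rho<1/2\).

Put \(\nu=n/(3f+1)\) and \(Q=\lceil1/(2\rho)\rceil\). If correct values must stay in their convex hull, the optimal asymptotic disagreement is exactly \(1/(1+\lfloor\nu(Q-1)\rfloor)\), which is about \(2\rho/\nu\) for small \(\rho\). A memoryless protocol reaches it in logarithmically many epochs. Now let an update leave the hull by \(\lambda\) times the current disagreement, where \(0<\lambda\le1/20\), and require every epoch to contract the disagreement toward its floor by the factor \(3/4\). For fixed \(n\), \(f\), and \(\lambda\), the optimal floor becomes \(\Theta(\rho^{\,n/(3f+1)})\) as \(\rho\to0\). A nested modular code attains it with bounded total drift. The matching lower bound holds for arbitrary encoders and rests on an inequality for the gaps of closed sets that cover an interval.
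\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

The tiles of a neuromorphic processor may each hold a copy of a slow control parameter. Ferdowsi, DehghanChenary, Tierney, and Aral~\cite{SIF} study how such copies can be reconciled when the only real-valued signal is the time of a labeled spike. Their interface, \SIF, admits one spike per sender and epoch. Their protocol, \SpikeTrim, encodes a value in \([0,1]\) affinely, decodes it with error at most \(\rho\), and takes a trimmed mean. With \(n\) nodes and at most \(f<n/3\) Byzantine faults, they bound the asymptotic range of the correct values by
\begin{equation}
  \min\left\{1,\frac{2\rho(n-2f)}{n-3f}\right\}.
  \label{eq:spiketrim}
\end{equation}
They also show that the correct values can drift together by \(\rho\) per epoch, and they note that their decoding lower bound does not extend to other encoders.

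The bound in Equation~\eqref{eq:spiketrim} tends to \(2\rho\) as correct nodes are added. A similar limit applies whenever the nodes share an encoder. Let \(Q=\lceil1/(2\rho)\rceil\).

\begin{observation}[A shared encoder cannot use redundancy]
\label{obs:shared}
Suppose all nodes apply the same map from values to spike times, and suppose that correct nodes keep their value whenever they all agree. Cut the encoding window into \(Q\) equal cells. Timing error can move every spike to the center of its cell. Two of the \(Q+1\) values \(0,1/Q,\ldots,1\) are sent in the same cell. Divide the nodes between these two values. Each node then sees what it would see under unanimity, so nobody moves. The range stays at least \(1/Q\) for every \(n\), even without faults.
\end{observation}

However, \SIF already tells the receiver who sent each spike. The labels are there to limit the influence of a faulty sender, but they also let the same spike time mean different things for different senders.

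\begin{example}[Two committees]
\label{ex:committees}
Let \(n=8\), \(f=1\), and \(\rho=1/4\), so a spike reliably carries one bit. A shared encoder can leave a range of \(1/2\). Instead, let four nodes report whether their values are at least \(1/3\), and let the other four report whether theirs are at least \(2/3\). Theorem~\ref{thm:exact} shows that these reports suffice to reach range \(1/3\) without drift.
\end{example}

We ask how small the disagreement can be made when each label has its own encoder. This differs from coding one number across many channels. Every sender encodes its own value, so the spikes form a codeword only after agreement has been reached.

The answer depends on whether an update may leave the interval spanned by the correct values. We call a protocol \(\lambda\)-valid if an update leaves this interval by at most \(\lambda\) times its length. Throughout, \(f\ge1\), \(n\ge3f+1\), and \(0<\rho<1/2\). Protocols are deterministic, must work from every initial state, and do not read the epoch number. Write \(\nu=n/(3f+1)\).

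\bigskip
\noindent
There are three contributions.

\begin{enumerate}[leftmargin=*]
\item \textbf{The exact floor without overshoot.} The least asymptotic range that a \(0\)-valid protocol can guarantee is
\[
  \Delta=\frac1{1+\lfloor\nu(Q-1)\rfloor}.
\]
The memoryless protocol \TVote reaches it in \(O(\log(1/\Delta))\) epochs, and unlimited memory does not lower it (Theorem~\ref{thm:exact}). Since \(\Delta\le2\rho\), this improves Equation~\eqref{eq:spiketrim} for all admissible parameters and also removes the drift.

\item \textbf{A protocol whose floor is a power of the timing error.} For fixed \(n\), \(f\), and \(0<\lambda\le1/20\), the \(\lambda\)-valid protocol \NVote has a floor of \(O(\rho^\nu)\). Every epoch contracts the range toward this floor by the factor \(3/4\). The total drift is at most \(4\lambda\) times the initial range (Theorem~\ref{thm:nested} and Corollary~\ref{cor:exponent}).

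\item \textbf{A matching lower bound for all encoders.} Among \(\lambda\)-valid protocols with this contraction, the exponent \(\nu\) is optimal. Moreover, for \(0\le\lambda\le1/20\) and integer \(\nu\), the optimal floor is
\[
  \Theta(\lambda+\Delta)\,\bigl(1+\Theta(\lambda Q)\bigr)^{-\nu}
\]
with absolute constants (Theorem~\ref{thm:tradeoff}).
\end{enumerate}

Thus the redundancy \(\nu\) divides the floor when \(\lambda=0\) and becomes its exponent for small fixed \(\lambda>0\). The lower bound also limits the use of error-correcting codes. For large \(Q\), a code of length \(n\) and distance \(3f+1\) can name about \(Q^{n-3f}\) values. The protocols considered here can resolve only about \(Q^{n/(3f+1)}\).

\medskip
\noindent
\emph{Paper organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:exact} determines the floor for \(\lambda=0\). Section~\ref{sec:nested} analyzes \NVote. Section~\ref{sec:lower} proves the lower bound for \(\lambda>0\). Section~\ref{sec:discussion} gives a timing budget and lists the limitations.

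\section{Related work}
\label{sec:related}

\subsection{Byzantine approximate agreement}

Approximate agreement and its solution by trimming are due to Dolev et al.~\cite{Dolev}. With reading error \(\rho\), the fault-tolerant midpoint used in clock synchronization has asymptotic range at most \(4\rho\)~\cite{WelchLynch,KL}. Fetzer and Cristian prove lower bounds for clock synchronization by such convergence functions~\cite{FC}. In these works, as in~\cite{SIF}, a receiver reads a perturbed copy of the sender's value. Our lower bounds range over all encoders.

Midpoint rules also have discrete versions. They reach adjacent points of a common grid in dynamic networks~\cite{CFN}, and related protocols reach adjacent vertices of a tree under Byzantine faults~\cite{NR,MW}. Our voting step is a midpoint rule of this kind in which each grid point is handled by its own committee. Delphi~\cite{Delphi} uses checkpoints at geometrically spaced scales and relaxes validity by an amount comparable to the correct range. Both ideas appear in \NVote. In Delphi, every node takes part at every scale over many rounds. Here, all scales must share one spike per node.

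Short messages alone do not create a floor. Encoders with correctly initialized memory can refine their meaning over time, both in average consensus~\cite{LFXZ} and in fault-tolerant approximate agreement~\cite{Delphi,TK}. We follow~\cite{SIF} in requiring validity from the first epoch after an arbitrary state corruption. This requirement is in the spirit of snap-stabilization~\cite{BDPV}.

\subsection{Population codes and collaborative quantization}

Giving different quantizers to different senders is an established idea in estimation. Sensors can report different binary digits~\cite{Luo}, and clients can coordinate their rounding thresholds~\cite{SSRY}. The compressors of Vardhan and Mazumdar have an error that falls with the number of clients and grows with their dissimilarity~\cite{VM}. Decoding a residue with the help of the receiver's own value is used in~\cite{LuDeSa,Davies}. In neuroscience, modular grid-cell codes represent one variable with exponential range or resolution~\cite{FBB,MHS}.

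Our encoders borrow from this work. In particular, the encoder of \NVote is a nested modular code in the sense of Mathis, Herz, and Stemmler~\cite{MHS}. What we add is an update rule that stays valid and contracts when the spread of the inputs is unknown and faulty senders equivocate, together with matching lower bounds.

\subsection{Sets with many gaps}

A set whose points see holes at many scales must be small. This principle is studied under the name of mean porosity~\cite{KR,Shmerkin}. We need a finite-scale version with an exact leading constant, because that constant becomes the exponent \(\nu\). Our proof uses a classical identity for the spectral measures of reflectionless Jacobi operators~\cite[Chapter~8]{Teschl}. We include its short derivation.

\section{The one-spike model and agreement task}
\label{sec:model}

\subsection{Nodes, faults, and protocols}

We work above \SIF and consider only epochs in which its timing and labeling assumptions hold. There are \(n\) fully connected nodes. A fixed set of at most \(f\) of them is Byzantine. In each epoch, every correct node broadcasts one spike at an offset in \([0,L]\). Each receiver learns the sender label and observes the offset with an additive error in \([-\omega,\omega]\). An adversary chooses these errors. A Byzantine node can show each receiver an arbitrary time or no spike. We assume \(f\ge1\), \(n\ge3f+1\), and \(0<\rho=\omega/L<1/2\). Put
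\begin{equation}
\begin{gathered}
  d=3f+1,\qquad \nu=\frac nd,\qquad Q=\left\lceil\frac1{2\rho}\right\rceil\ge2,\\
  N=\lfloor\nu(Q-1)\rfloor,\qquad \Delta=\frac1{N+1}.
\end{gathered}
\label{eq:parameters}
\end{equation}

The state of node \(i\) consists of a value \(x_i\in[0,1]\) and a memory from an arbitrary nonempty set. A \emph{protocol} gives each node two deterministic maps. The encoder maps the state to an offset. The update maps the state and the labeled observations to a new state. Both maps may depend on the node's label and on the parameters. They do not depend on the epoch number, although a node may keep a counter in its memory. No continuity or measurability is assumed. A protocol is \emph{memoryless} if the state consists of the value alone.

An execution may begin with any combination of local states. Epoch \(0\) therefore corresponds to the first clean epoch after a transient corruption in~\cite{SIF}.

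\subsection{Validity and contraction}

Let \(m(r)\) and \(M(r)\) be the least and greatest correct values at the start of epoch \(r\), and let \(R(r)=M(r)-m(r)\). We omit \(r\) when one epoch is fixed. For \(\alpha\le\beta\), write \(\clip(x,\alpha,\beta)\) for the point of \([\alpha,\beta]\) nearest to \(x\).

\begin{definition}[Validity, contraction, and optimal floor]
\label{def:task}
Let \(\lambda,\Phi\ge0\). A protocol is \emph{\(\lambda\)-valid} if, in every epoch of every execution, every correct node satisfies
\begin{equation}
  x_i(r+1)\in[m(r)-\lambda R(r),\,M(r)+\lambda R(r)].
  \label{eq:validity}
\end{equation}
It is \emph{\(\Phi\)-contracting} if every epoch of every execution satisfies
\begin{equation}
  R(r+1)\le\tfrac34R(r)+\tfrac14\Phi.
  \label{eq:contraction}
\end{equation}
The \emph{optimal floor} \(\Phi^*(\lambda)\) is the infimum of all \(\Phi\) for which some protocol has both properties.
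\end{definition}

The case \(\lambda=0\) is ordinary validity. Equation~\eqref{eq:contraction} has the same form as the range recurrence of~\cite{SIF} and implies \(\limsup_rR(r)\le\Phi\). The function \(\Phi^*\) is nonincreasing.

\subsection{Spike times as symbols}
\label{sec:symbols}

A spike can carry one of \(Q\) symbols without error. Indeed, \(Q-1<L/(2\omega)\), so the offsets \(yL/(Q-1)\) for \(y=0,\ldots,Q-1\) are more than \(2\omega\) apart. Our protocols use these offsets and decode to the nearest one. A missing spike, or a symbol that the sender's code does not use, is read as symbol \(0\).

For the lower bounds, partition \([0,L]\) into \(Q\) cells of length \(L/Q\le2\omega\). The adversary delivers every correct spike at the center of its cell. The receiver then learns only the index of the cell, which we again call the sender's symbol. Define
\[
  S_j(y)=\{x\in[0,1]:\text{node \(j\) sends \(y\) in some state with value \(x\)}\}.
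\]
For each \(j\), these \(Q\) sets cover \([0,1]\). Both lower bounds use the following form of the classical three-group indistinguishability argument~\cite{FLM}.

\begin{lemma}[Split configuration]
\label{lem:split}
Consider a \(\lambda\)-valid protocol. Partition the nodes into sets \(A,B,Z,O\) with \(|A|=|B|=|Z|=f\). Suppose that, at the start of an epoch, the nodes of \(A\) have value \(a\) and the nodes of \(B\cup O\) have value \(b\), with arbitrary memories. Let \(y_j\) be the symbol sent by \(j\in O\). Let the nodes of \(Z\) be Byzantine. They imitate correct nodes with value \(a\) toward \(A\) and correct nodes with value \(b\) toward \(B\cup O\).
\begin{enumerate}[label=(\roman*)]
\item Every node of \(B\cup O\) keeps the value \(b\).
\item If a closed interval \(W\) contains \(a\) and meets \(S_j(y_j)\) for every \(j\in O\), then every node of \(A\) moves to a value within distance \(\lambda|W|\) of \(W\).
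\end{enumerate}
\end{lemma}

\begin{proof}
A node of \(B\cup O\) has the same state and observations in the first epoch of an execution in which \(A\) is Byzantine and all other nodes are correct with value \(b\). The range in that execution is zero. Equation~\eqref{eq:validity} gives (i).

For (ii), consider an execution in which \(B\) is Byzantine. The nodes of \(A\) start in their present states. The nodes of \(Z\) are correct and start in the states that they imitate toward \(A\). Each \(j\in O\) starts in a state that has a value in \(W\) and sends \(y_j\). The nodes of \(B\) reproduce their present spikes. A node of \(A\) cannot distinguish the first epoch of this execution from the given epoch. All correct values in this execution start in \(W\), so Equation~\eqref{eq:validity} gives (ii).
\end{proof}

\section{The exact floor under ordinary validity}
\label{sec:exact}

This section first describes an update that needs only comparisons with the points of a lattice. It then distributes the comparisons among the senders and shows that no \(0\)-valid protocol does better.

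\subsection{A midpoint rule from committee votes}

Fix an epoch and a spacing \(h>0\). Suppose that each correct node marks every point of \(h\mathbb Z\) as \emph{high}, \emph{low}, or both. We call the marks \emph{sound} if they have two properties.
\begin{enumerate}[label=(S\arabic*)]
\item A point that is high at some correct node is at most \(M\). A point that is low at some correct node is at least \(m\).
\item Every point is high at all correct nodes or low at all correct nodes.
\end{enumerate}

A \emph{committee} is a set of \(d=3f+1\) nodes. In a \emph{vote} on a point \(t\), each member \(j\) reports whether \(x_j\ge t\) or \(x_j<t\). A receiver marks \(t\) high if it has at least \(f+1\) reports of the first kind, and low if it has at least \(f+1\) of the second kind. A member counts its own report. Any \(f+1\) reports include a correct one, which gives (S1) for \(t\). Among the at least \(2f+1\) correct members, \(f+1\) make the same report. This gives (S2) for \(t\).

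Let \(t_i^+\) be the greatest point that node \(i\) marks high, and let \(t_i^-\) be the least point that it marks low. Its \emph{target} is
\begin{equation}
  \theta_i=
  \begin{cases}
    \clip(x_i,t_i^+,t_i^-) & \text{if } t_i^+<t_i^-,\\
    (t_i^++t_i^-)/2 & \text{otherwise.}
  \end{cases}
  \label{eq:target}
\end{equation}

\begin{lemma}[Voting step]
\label{lem:vote}
Suppose the marks are sound.
\begin{enumerate}[label=(\roman*)]
\item The correct targets lie in \([m,M]\) and have range at most \((R+h)/2\).
\item If \([m,M]\) contains at most one lattice point, their range is at most \(h\).
\item If \([m,M]\) contains exactly two lattice points, then their range is at most \(h\) or their convex hull contains at most one lattice point.
\end{enumerate}
\end{lemma}

\begin{proof}
By soundness, lattice points below \(m\) are only high and lattice points above \(M\) are only low. Hence \(t_i^+\) and \(t_i^-\) exist. Let \(c\) be the greatest point that is high at all correct nodes. By (S2), \(c+h\) is low at all correct nodes. Therefore
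\begin{equation}
  c\le t_i^+\le M,\qquad m\le t_i^-\le c+h.
  \label{eq:common-cell}
\end{equation}
In particular, \([c,c+h]\cap[m,M]\) is a nonempty interval \([c_1,c_2]\).

If \(t_i^+<t_i^-\), then \(t_i^+=c\) and \(t_i^-=c+h\), so \(\theta_i\in[c_1,c_2]\). Otherwise both points lie in \([m,M]\), with \(t_i^+\ge c_1\) and \(t_i^-\le c_2\). In either case,
\[
  \frac{m+c_1}2\le\theta_i\le\frac{c_2+M}2.
\]
This proves (i).

For (ii), the second case forces \(t_i^+=t_i^-\). By Equation~\eqref{eq:common-cell}, this point lies in \([c,c+h]\). Thus all correct targets lie in \([c,c+h]\).

For (iii), call the two points \(t\) and \(t+h\). Then \(c\in\{t-h,t,t+h\}\). If \(c=t\), all correct targets lie in \([t,t+h]\). If \(c=t-h\), then every \(t_i^-\) equals \(t\), and every target is at most \(t+h/2\). If \(c=t+h\), then every \(t_i^+\) equals \(t+h\), and every target is at least \(t+h/2\). In the last two cases, one of the two points leaves the hull.
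\end{proof}

\subsection{The \TVote protocol and its optimality}

\TVote uses the spacing \(h=\Delta\) and the \(N\) thresholds \(h,2h,\ldots,Nh\). List the labels cyclically until the list has \(Nd\) entries, and cut it into \(N\) consecutive blocks of length \(d\). Each block is the committee of one threshold. Its labels are distinct because \(d\le n\). Each node serves on at most \(\lceil Nd/n\rceil\le Q-1\) committees.

A node sends the number of its thresholds that do not exceed its value. This number lies in \(\{0,\ldots,Q-1\}\) and determines all of the node's reports. A receiver marks the \(N\) thresholds by their votes. It marks lattice points \(t\le0\) high and lattice points \(t\ge1\) low. These marks are sound. The receiver's new value is its target.

\begin{theorem}[Exact floor]
\label{thm:exact}
In the model of Section~\ref{sec:model}, the following statements hold.
\begin{enumerate}[label=(\alph*)]
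\item \TVote is memoryless, \(0\)-valid, and \(\Delta\)-contracting. It satisfies \(R(r)\le\Delta\) for all \(r\ge\lfloor\log_2N\rfloor+3\).
\item Every \(0\)-valid protocol, whether contracting or not, has an execution in which \(R(r)=\Delta\) for all \(r\).
\end{enumerate}
In particular, \(\Phi^*(0)=\Delta\).
\end{theorem}

\begin{proof}
For (a), Lemma~\ref{lem:vote}(i) gives validity and
\begin{equation}
  R(r+1)\le\min\left\{R(r),\frac{R(r)+h}2\right\}\le\tfrac34R(r)+\tfrac14h.
  \label{eq:min-average}
\end{equation}
Since \(R(0)-h\le Nh\), the first inequality gives \(R(r)-h\le2^{-r}Nh\). After \(\lfloor\log_2N\rfloor+1\) epochs, the range is less than \(2h\), so the hull contains at most two lattice points. By parts (ii) and (iii) of the lemma, the range is at most \(h\) two epochs later. It never increases.

For (b), call \(\inf S_j(y)\) a \emph{boundary} of label \(j\) whenever \(S_j(y)\) is nonempty. One of these sets contains \(0\), so each label has at most \(Q-1\) positive boundaries. Partition \((0,1]\) into \(N+1\) half-open intervals of length \(\Delta\). Since \(n(Q-1)<(N+1)d\), one of them, say \((a,b]\), contains boundaries of at most \(3f\) labels. Choose the partition in Lemma~\ref{lem:split} so that all these labels lie in \(A\cup B\cup Z\). Start from the configuration of that lemma.

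The nodes of \(B\cup O\) keep the value \(b\). For \(j\in O\), the set \(S_j(y_j)\) contains \(b\), and its infimum is not in \((a,b]\). The infimum is therefore at most \(a\). Hence Lemma~\ref{lem:split}(ii) applies to \(W=[0,a+\delta]\) for every \(\delta>0\), and the new values in \(A\) are at most \(a\). Validity in the actual execution shows that they are at least \(a\).

No correct value has changed. The argument allowed arbitrary memories, so it applies again in every later epoch. The sets \(A\) and \(B\) are nonempty, and thus \(R(r)=b-a=\Delta\) for all \(r\).
\end{proof}

\begin{remark}[Trusted epoch numbers]
\label{rem:clock}
Part (b) needs the assumption that the protocol does not read a trusted epoch number. Given an unbounded one, let a single committee vote in epoch \(r\) on the \(r\)-th rational \(t_r\in(0,1)\). A node below \(t_r\) moves to \(t_r\) if the point is high. A node above \(t_r\) moves there if it is low. This rule is \(0\)-valid by (S1). By (S2), it removes \(t_r\) from the interior of the hull. Hence \(R(r)\to0\).
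\end{remark}

\section{The \NVote protocol}
\label{sec:nested}

In the proof of Theorem~\ref{thm:exact}(b), a symbol can justify an upward move only as far as the least value that it might represent. Reusing the symbol for larger values gains nothing. Overshoot changes this. A receiver can interpret a periodic symbol as referring to the period nearest its own value. If that interpretation is wrong for a correct sender, then the range is at least a constant fraction of the period. A sufficiently short step is then allowed in either direction.

\subsection{Encoding and update}

Fix \(0<\lambda\le1/20\) and integers \(k\ge2\), \(p\ge1\), and \(J\ge0\) such that
\begin{equation}
  G=\frac{\lambda pk}{32}\ge2.
  \label{eq:gain}
\end{equation}
The protocol has levels \(0,\ldots,J\) with \(p\) committees each. A node sends one \(k\)-ary digit for each committee on which it serves. We say that the committees \emph{fit} if every node serves on at most \(\log_kQ\) of them. The digits of a node then form a single symbol. Put \(h_0=1/(p(k-1)+1)\). For \(1\le\ell\le J\), define the spacing, period, and step limit of level \(\ell\) by
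\begin{equation}
  h_\ell=h_0G^{-\ell},\qquad
  P_\ell=pkh_\ell,\qquad
  w_\ell=4h_{\ell-1}=\frac{\lambda P_\ell}8.
  \label{eq:levels}
\end{equation}

Level \(0\) works like \TVote with spacing \(h_0\). Each of its committees votes on \(k-1\) of the \(p(k-1)\) thresholds.

At level \(\ell\ge1\), number the committees \(u=0,\ldots,p-1\), and let
\[
  e_{\ell,u}(x)=\left\lfloor\frac{x-uh_\ell}{ph_\ell}\right\rfloor.
\]
A member \(j\) of committee \(u\) sends \(e_{\ell,u}(x_j)\bmod k\). Receiver \(i\) \emph{lifts} this digit to the unique congruent integer among the \(k\) consecutive integers that begin with \(e_{\ell,u}(x_i-P_\ell/4)\). Committee \(u\) votes on all points \((u+pv)h_\ell\) with \(v\in\mathbb Z\). A lifted digit counts as the report \(x_j\ge(u+pv)h_\ell\) if it is at least \(v\), and as the opposite report otherwise.

Whatever the digits are, points far to the left are only high and points far to the right are only low. Equation~\eqref{eq:target} therefore defines a target \(\theta_i^\ell\) at every level. Algorithm~\ref{alg:nested} combines these targets from coarse to fine. It never needs to estimate the current range.

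\begin{algorithm}[h]
\caption{One epoch of \NVote at correct node \(i\)}
\label{alg:nested}
\begin{algorithmic}[1]
\State Send one spike that carries the digits of \(x_i\)
\State Decode all labels and compute the targets \(\theta_i^0,\ldots,\theta_i^J\)
\State \(\xi_i^0\gets\theta_i^0\)
\For{\(\ell=1,\ldots,J\)}
  \State \(\xi_i^\ell\gets\clip(\theta_i^\ell,\ \xi_i^{\ell-1}-w_\ell,\ \xi_i^{\ell-1}+w_\ell)\)
\EndFor
\State \(x_i\gets\clip(\xi_i^J,0,1)\)
\end{algorithmic}
\end{algorithm}

\subsection{Validity, contraction, and drift}

\begin{theorem}[Guarantees of \NVote]
\label{thm:nested}
Let \(0<\lambda\le1/20\). Assume that Equation~\eqref{eq:gain} holds and that the committees fit. Then \NVote is memoryless, \(\lambda\)-valid, and \(h_J\)-contracting, where
\begin{equation}
  h_J\le\frac\lambda{16}\,G^{-(J+1)}.
  \label{eq:nested-floor}
\end{equation}
Every correct value stays within \(4\lambda R(0)\) of \([m(0),M(0)]\) for all time.
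\end{theorem}

\begin{proof}
Equation~\eqref{eq:nested-floor} follows from \(h_0\le2/(pk)=\lambda/(16G)\).

Fix an epoch. Call level \(\ell\) \emph{faithful} if \(\ell=0\) or \(R\le P_\ell/4\). Consider a faithful level \(\ell\ge1\) and correct nodes \(i\) and \(j\). The value \(x_j\) lies in the interval that starts at \(x_i-P_\ell/4\) and has length \(P_\ell/2\le(k-1)ph_\ell\). On this interval, \(e_{\ell,u}\) increases by at most \(k-1\). Hence \(i\) lifts the digit of \(j\) to \(e_{\ell,u}(x_j)\). All reports of correct members are then read correctly, and the marks are sound. The marks at level \(0\) are always sound. By Lemma~\ref{lem:vote}(i), the correct targets of every faithful level lie in \([m,M]\) and have range at most \((R+h_\ell)/2\).

Let \(\ell_1\) be the last faithful level. All earlier levels are faithful. Since \(\xi_i^\ell\) lies between \(\xi_i^{\ell-1}\) and \(\theta_i^\ell\), we have \(\xi_i^\ell\in[m,M]\) for \(\ell\le\ell_1\). If \(\ell_1<J\), the remaining levels move a node by at most
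\begin{equation}
  \sum_{\ell>\ell_1}w_\ell\le2w_{\ell_1+1}=\frac{\lambda P_{\ell_1+1}}4<\lambda R.
  \label{eq:tail}
\end{equation}
The final clipping increases neither the distance from \([m,M]\) nor the range. This proves \(\lambda\)-validity.

Let \(\ell_0\) be the last level with \(\ell_0=0\) or \(w_{\ell_0}\ge R\). Since \(w_\ell\le P_\ell/4\), we have \(\ell_0\le\ell_1\). No step limit is active at level \(\ell_0\), so \(\xi_i^{\ell_0}=\theta_i^{\ell_0}\) at every correct node. The number \(\clip(\theta,\xi-w,\xi+w)\) is the median of \(\theta\), \(\xi-w\), and \(\xi+w\). It follows that
\[
  |\xi_i^\ell-\xi_j^\ell|\le\max\bigl\{|\xi_i^{\ell-1}-\xi_j^{\ell-1}|,\ |\theta_i^\ell-\theta_j^\ell|\bigr\}.
\]
The spacings decrease, so the correct values \(\xi_i^{\ell_1}\) have range at most \((R+h_{\ell_0})/2\).

If \(\ell_0=J\), the update stays in \([m,M]\), and Equation~\eqref{eq:min-average} holds with \(h=h_J\). If \(\ell_0<J\), then \(h_{\ell_0}=w_{\ell_0+1}/4<R/4\). By Equation~\eqref{eq:tail}, the new range is at most
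\[
  \tfrac58R+2\lambda R\le\tfrac34R.
\]
Both cases satisfy Equation~\eqref{eq:contraction} with \(\Phi=h_J\).

Finally, the range never increases, and overshoot occurs only in epochs with \(\ell_0<J\). Each such epoch shrinks the range by the factor \(3/4\). The overshoots therefore sum to at most \(\lambda R(0)\sum_{t\ge0}(3/4)^t=4\lambda R(0)\).
\end{proof}

\section{Optimality under proportional overshoot}
\label{sec:lower}

\NVote assigns each range of scales to its own committees. A general encoder need not have this structure, and one symbol might be useful at many unrelated scales. We show that this freedom does not improve the exponent.

The argument has two parts. To contract at distance \(s\) from a value \(b\), at least \(3f+1\) labels must send symbols whose sets \(S_j(y)\) have a long gap near \(b\). On the other hand, \(Q\) sets that cover an interval cannot have such gaps at many scales around a typical point. We begin with the second part.

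\subsection{A gap inequality}

Fix \(0<\eps\le1/4\). Let \(F\subseteq[0,1]\) be closed and contain \(0\) and \(1\). Its \emph{gaps} are the components of \([0,1]\setminus F\). We write \(|\cdot|\) for Lebesgue measure. For \(x\in F\) and a gap \(I\), define
\begin{equation}
  \gamma_I(x)=\max\left\{0,\ln\frac{\eps|I|}{\dist(x,I)}\right\}
  =\int_0^\infty\mathbf 1\bigl[\dist(x,I)\le s\le\eps|I|\bigr]\,\frac{ds}s.
  \label{eq:gamma}
\end{equation}
Let \(\Gamma_F^-(x)\) be the sum of \(\gamma_I(x)\) over the gaps to the left of \(x\), and let \(\Gamma_F^+(x)\) be the sum over the gaps to the right. Put \(\Gamma_F=(\Gamma_F^-+\Gamma_F^+)/2\). Infinite values are allowed. The countably many endpoints of gaps do not affect any integral below.

The first lemma is a Kraft-type inequality. Each gap distributes its length over the points on one side of it.

\begin{lemma}[Gaps on one side]
\label{lem:one-sided}
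For either sign,
\[
  \int_F\bigl(e^{\Gamma_F^\pm/2}-1\bigr)\,dx\le\eps(1-|F|).
\]
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat \(\Gamma_F^-\). For \(t>0\), let
\[
  \psi(t)=1+\eps^{-1}\max\bigl\{0,\sqrt{\eps/t}-1\bigr\}.
\]
This function is nonincreasing, and \(\int_0^\infty(\psi-1)\,dt=1\). Let \(\mathcal I\) be a finite family of gaps. Set \(\Psi_{\mathcal I}=0\) on their union. Elsewhere, let \(\Psi_{\mathcal I}(x)\) be the product of \(\psi(\dist(x,I)/|I|)\) over all \(I\in\mathcal I\) to the left of \(x\). We claim that
\begin{equation}
  \int_u^v\Psi_{\mathcal I}\,dx\le v-u
  \label{eq:kraft}
\end{equation}
whenever \(u\le v\) and all members of \(\mathcal I\) lie in \([u,\infty)\).

We use induction on the size of \(\mathcal I\). The empty family gives equality. Otherwise let \(I=(\alpha,\beta)\) be the leftmost member, and let \(\mathcal I'=\mathcal I\setminus\{I\}\). If \(v\le\beta\), the integrand is at most one almost everywhere. Suppose \(v>\beta\). The induction hypothesis gives \(\int_\beta^t\Psi_{\mathcal I'}\,dx\le t-\beta\) for every \(t\ge\beta\). On \((\beta,v)\), each nonempty superlevel set of \(x\mapsto\psi((x-\beta)/|I|)\) is an interval with left endpoint \(\beta\). Integrating the hypothesis over these sets yields
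\[
  \int_\beta^v\psi\!\left(\frac{x-\beta}{|I|}\right)\Psi_{\mathcal I'}(x)\,dx
  \le\int_\beta^v\psi\!\left(\frac{x-\beta}{|I|}\right)dx
  \le v-\beta+|I|.
\]
The interval \([u,\beta]\) contributes \(\alpha-u\). This proves Equation~\eqref{eq:kraft}.

Take \(u=0\) and \(v=1\), restrict the integral to \(F\), and let \(\mathcal I\) increase to the family of all gaps. With \(a_I=e^{\gamma_I/2}-1\), monotone convergence gives
\[
  \int_F\ \prod_{I\text{ left of }x}\bigl(1+\eps^{-1}a_I(x)\bigr)\,dx\le1.
\]
Since \(\eps^{-1}\ge1\), expanding the product shows that it is at least
\[
  1+\eps^{-1}\Bigl(\prod_{I\text{ left of }x}(1+a_I(x))-1\Bigr)
  =1+\eps^{-1}\bigl(e^{\Gamma_F^-(x)/2}-1\bigr).
\]
Rearranging proves the lemma.
\end{proof}

Lemma~\ref{lem:one-sided} alone would give the exponent \(2\nu\). To obtain \(\nu\), we must control both sides in a single integral. For an interval \(I=(\alpha,\beta)\) with midpoint \(c_I\), and for \(x\) outside its closure, put
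\[
  \kappa_I(x)=\frac{|x-c_I|}{\sqrt{|x-\alpha|\,|x-\beta|}}.
\]
This is the ratio of an arithmetic mean to a geometric mean, so \(\kappa_I\ge1\). Let \(\Pi_F\) be the product of \(\kappa_I\) over all gaps of \(F\). Let \(\mu\) be the probability measure on \([0,1]\) with density \(1/(\pi\sqrt{x(1-x)})\). The equality in the next proof is the classical identity mentioned in Section~\ref{sec:related}.

\begin{lemma}[Gaps on both sides]
\label{lem:two-sided}
We have \(\int_F\Pi_F\,d\mu\le1\).
\end{lemma}

\begin{proof}
First take a finite family \(\mathcal I\) of open intervals whose closures are disjoint and lie in \((0,1)\). Let \(E\) be the complement of their union in \([0,1]\). Let \(\partial E\) consist of \(0\), \(1\), and their endpoints. With principal square roots, define
\[
  H(z)=\prod_{I\in\mathcal I}(z-c_I)\prod_{t\in\partial E}(z-t)^{-1/2}.
\]
A real point outside \(E\) has an even number of points of \(\partial E\) to its right. The sign changes of the square roots cancel there, so \(H\) is analytic on \(\mathbb C\setminus E\). At infinity, \(H(z)=1/z+O(|z|^{-2})\).

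Let \(x\) be an interior point of \(E\) with \(q\) members of \(\mathcal I\) to its right. The first product has sign \((-1)^q\) at \(x\). Approached from above, the second has phase \(\mathrm i^{-(2q+1)}\). The boundary value of \(H\) is therefore \(-\mathrm i|H|\) from above and \(\mathrm i|H|\) from below. Now contract a large circle onto \(E\). The singularities at \(\partial E\) have order \(1/2\), so small circles around them contribute nothing in the limit. We obtain \(2\pi\mathrm i=2\mathrm i\int_E|H|\,dx\), that is,
\[
  \int_E\ \prod_{I\in\mathcal I}\kappa_I\,d\mu=1.
\]

Next take finitely many gaps of \(F\) and shrink each slightly about its midpoint. The identity applies, and \(F\subseteq E\). As the intervals expand back to the gaps, Fatou's lemma bounds the integral over \(F\) of the corresponding finite product by one. Monotone convergence extends the bound to all gaps.
\end{proof}

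\begin{theorem}[Gap inequality for covers]
\label{thm:gaps}
Let \(0<\eps\le1/4\). Let \(F_1,\ldots,F_Q\) be closed subsets of \([0,1]\) that cover \([0,1]\) and each contain \(0\) and \(1\). Then
\[
  \sum_{y=1}^Q\int_{F_y}\bigl(e^{\Gamma_{F_y}}-1\bigr)\,dx\le9\eps(Q-1).
\]
\end{theorem}

\begin{proof}
Fix one of the sets, call it \(F\), and let \(x\in F\) not be an endpoint of a gap. If \(\gamma_I(x)>0\) and \(\delta=\dist(x,I)\), then
\[
  \kappa_I(x)=\frac{\delta+|I|/2}{\sqrt{\delta(\delta+|I|)}}
  \ge\frac12\sqrt{\frac{|I|}\delta}
  =\frac{e^{\gamma_I(x)/2}}{2\sqrt\eps}.
\]
Suppose that \(\Gamma_F^-(x)\) and \(\Gamma_F^+(x)\) are both positive. Then at least two gaps have \(\gamma_I(x)>0\). Since \(2\sqrt\eps\le1\) and every other factor of \(\Pi_F\) is at least one, we get \(e^{\Gamma_F}\le4\eps\Pi_F\) at \(x\). This implies \(e^{\Gamma_F}-1\le4\eps(\Pi_F-1)\). If one of the two sums is zero, then \(\Gamma_F\) is half of the other. In every case,
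\[
  e^{\Gamma_F}-1\le\bigl(e^{\Gamma_F^-/2}-1\bigr)+\bigl(e^{\Gamma_F^+/2}-1\bigr)+4\eps(\Pi_F-1).
\]
The density of \(\mu\) is at least \(2/\pi\). Lemmas~\ref{lem:one-sided} and~\ref{lem:two-sided} now give
\[
  \int_F\bigl(e^{\Gamma_F}-1\bigr)\,dx\le2\eps(1-|F|)+2\pi\eps(1-\mu(F)).
\]
The sets cover \([0,1]\), so \(\sum_y|F_y|\ge1\) and \(\sum_y\mu(F_y)\ge1\). Summing over \(y\) and using \(2+2\pi<9\) completes the proof.
\end{proof}

\subsection{Every scale needs \(3f+1\) witnesses}

\begin{theorem}[Lower bound for arbitrary encoders]
\label{thm:lower}
Let \(0<\lambda\le1/20\). Every \(\lambda\)-valid, \(\Phi\)-contracting protocol satisfies
\begin{equation}
  \Phi\ge\frac\lambda5\bigl(1+90\lambda(Q-1)\bigr)^{-\nu}.
  \label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
A contracting protocol remains contracting when \(\Phi\) is increased, so it suffices to treat \(\Phi>0\). We may also assume \(5\Phi<\lambda\). Put \(\eps=5\lambda\le1/4\). Let \(F_{j,y}\) be the closure of \(S_j(y)\cup\{0,1\}\).

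Fix \(b\in[1/4,3/4]\). For every label \(j\), fix a state with value \(b\), and let \(y_j\) be its symbol. For \(s\in(5\Phi,\lambda)\), put
\[
  a=b-s,\qquad W=[a-s/\eps,\,a].
\]
Since \(s+s/\eps<1/20+1/5\), the interval \(W\) lies in \((0,1)\). Call \(j\) a \emph{witness} at scale \(s\) if \(S_j(y_j)\) does not meet \(W\).

Suppose there are at most \(3f\) witnesses. Apply Lemma~\ref{lem:split} with all of them in \(A\cup B\cup Z\) and with the nodes of \(O\) in the fixed states. The initial range is \(s\). The nodes of \(B\cup O\) stay at \(b\), and the nodes of \(A\) move to at most \(a+\lambda|W|=a+s/5\). The new range is at least \(4s/5\). This exceeds \(3s/4+\Phi/4\) because \(s>5\Phi\), contradicting Equation~\eqref{eq:contraction}. Hence every scale in \((5\Phi,\lambda)\) has at least \(d\) witnesses.

If \(j\) is a witness at scale \(s\), then the interior of \(W\) lies in a gap \(I\) of \(F_{j,y_j}\). This gap is to the left of \(b\in F_{j,y_j}\) and satisfies \(\dist(b,I)\le s\le\eps|I|\). Integrating against \(ds/s\) and using Equation~\eqref{eq:gamma} gives
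\[
  d\ln\frac\lambda{5\Phi}\le\sum_{j=1}^n\Gamma^-_{F_{j,y_j}}(b).
\]
The same argument with \(a=b+s\) and \(W=[a,a+s/\eps]\) gives this inequality for \(\Gamma^+\). Define the measurable function
\[
  X_j(x)=\sum_{y:\,x\in F_{j,y}}\bigl(e^{\Gamma_{F_{j,y}}(x)}-1\bigr).
\]
Averaging the two inequalities shows that, for every \(b\in[1/4,3/4]\),
\[
  d\ln\frac\lambda{5\Phi}\le\sum_{j=1}^n\Gamma_{F_{j,y_j}}(b)\le\sum_{j=1}^n\ln\bigl(1+X_j(b)\bigr).
\]
By Theorem~\ref{thm:gaps}, the mean of \(X_j\) over \([1/4,3/4]\) is at most \(18\eps(Q-1)=90\lambda(Q-1)\). Averaging over \(b\) and applying Jensen's inequality yields
\[
  d\ln\frac\lambda{5\Phi}\le n\ln\bigl(1+90\lambda(Q-1)\bigr),
\]
which is Equation~\eqref{eq:lower}.
\end{proof}

\begin{remark}[Two extensions]
\label{rem:extensions}
The proof uses only the first epoch. It therefore also covers protocols with a trusted epoch number and correctly initialized memory. One then defines \(S_j(y)\) by the symbols sent in that epoch.

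The proof also tolerates additive slack of the kind allowed in~\cite{SIF}. Suppose an update may leave the hull by \(\lambda R+\Phi\). The new range in the split configuration is then at least \(4s/5-2\Phi\), which gives a contradiction for \(s>45\Phi\). Equation~\eqref{eq:lower} holds with \(\lambda/45\) in place of \(\lambda/5\).
\end{remark}

\subsection{Matching bounds}

\begin{corollary}[Optimal exponent]
\label{cor:exponent}
Fix \(f\ge1\), \(n\ge3f+1\), and \(0<\lambda\le1/20\). As \(\rho\to0\),
\[
  \Phi^*(\lambda)=\Theta\bigl(\rho^{\,n/(3f+1)}\bigr),
  \qquad
  \Phi^*(0)=(1+o(1))\,\frac{2(3f+1)}n\,\rho.
\]
The implied constants depend on \(n\), \(f\), and \(\lambda\).
\end{corollary}

\begin{proof}
The second statement follows from Theorem~\ref{thm:exact}. The lower bound in the first follows from Theorem~\ref{thm:lower}. For the upper bound, take \(k=\lfloor Q^{1/d}\rfloor\), \(p=1\), and \(J=n-1\). Let the committee of level \(\ell\) consist of the labels \(\ell+1,\ldots,\ell+d\) modulo \(n\). Every node serves on \(d\) committees, and \(k^d\le Q\), so the committees fit. Equation~\eqref{eq:gain} holds for small \(\rho\). Theorem~\ref{thm:nested} gives a floor of \(O(k^{-n})=O(\rho^{n/d})\).
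\end{proof}

The next theorem is uniform in all parameters. It also covers a fixed channel with growing \(n\), and it describes the transition as \(\lambda\) tends to zero.

\begin{theorem}[Overshoot and disagreement]
\label{thm:tradeoff}
For \(f\ge1\), \(n\ge3f+1\), \(0<\rho<1/2\), and \(0\le\lambda\le1/20\),
\begin{equation}
  \frac{\lambda+\Delta}{1300\,(1+90\lambda Q)^{\nu}}
  \le\Phi^*(\lambda)\le
  \frac{2(\lambda+\Delta)}{(1+\lambda Q/256)^{\lfloor\nu\rfloor}}.
  \label{eq:tradeoff}
\end{equation}
\end{theorem}

\begin{proof}
Put \(\lambda_1=\Delta/90<1/20\). If \(\lambda\ge\lambda_1\), then \(\lambda/5\ge(\lambda+\Delta)/455\), and Theorem~\ref{thm:lower} gives the lower bound. If \(\lambda<\lambda_1\), apply that theorem at \(\lambda_1\). Since \(\Delta\nu(Q-1)<1\),
\[
  \Phi^*(\lambda)\ge\Phi^*(\lambda_1)
  \ge\frac\Delta{450}\,e^{-\Delta\nu(Q-1)}
  \ge\frac{\lambda+\Delta}{455e}
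  \ge\frac{\lambda+\Delta}{1300}.
\]

The upper bound for \(\lambda=0\) follows from Theorem~\ref{thm:exact}. Let \(\lambda>0\). There are \(\lfloor\nu\rfloor\) disjoint committees, and they fit with \(k=Q\). Put \(p=\lceil64/(\lambda Q)\rceil\), so that \(G\ge2\).

If \(\lambda Q\ge64\), then \(p=1\) and \(G\ge1+\lambda Q/64\). Apply Theorem~\ref{thm:nested} with \(J+1=\lfloor\nu\rfloor\).

Otherwise \(p<128/(\lambda Q)\). If \(p\le\lfloor\nu\rfloor\), take \(J+1=\lfloor\lfloor\nu\rfloor/p\rfloor\). Theorem~\ref{thm:nested} and the inequality \(2^t\ge1+t/2\) for \(t\ge0\) give
\[
  \Phi^*(\lambda)\le\frac\lambda8\,2^{-\lfloor\nu\rfloor\lambda Q/128}
  \le\frac\lambda8\,(1+\lambda Q/256)^{-\lfloor\nu\rfloor}.
\]
If \(p>\lfloor\nu\rfloor\), then \((1+\lambda Q/256)^{\lfloor\nu\rfloor}\le e^{1/2}<2\), and the bound follows from \(\Phi^*(\lambda)\le\Delta\).
\end{proof}

For fixed \(\rho\) and fixed \(0<\lambda\le1/20\), the optimal floor is thus \(\exp(-\Theta(n/f))\) as \(n/f\) grows. This holds even when a spike carries only one bit. If \(f\) is a fixed fraction of \(n\), the floor stays bounded away from zero.

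\section{Implementation implications and limitations}
\label{sec:discussion}

\subsection{Timing budget}

The timing test in~\cite{SIF} decides whether the bound for one protocol meets a target. Theorem~\ref{thm:exact} gives a test that is necessary and sufficient over all \(0\)-valid protocols in our model.

\begin{corollary}[Exact timing budget]
\label{cor:budget}
Let \(0<\tau<1\). In the model of Section~\ref{sec:model}, some \(0\)-valid protocol guarantees \(\limsup_rR(r)\le\tau\) if and only if
\[
  L>2\omega\left\lceil\frac{(3f+1)(\lceil1/\tau\rceil-1)}n\right\rceil.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:exact}, the target can be met exactly when \(N\ge\lceil1/\tau\rceil-1\). This is equivalent to \(Q-1\ge t\), where \(t=\lceil(\lceil1/\tau\rceil-1)/\nu\rceil\). Finally, \(\lceil L/(2\omega)\rceil\ge t+1\) holds exactly when \(L>2\omega t\).
\end{proof}

Table~\ref{tab:comparison} evaluates the guarantees at the default timing error of~\cite{SIF}. Both protocols send one spike per node and epoch. The entries are worst-case bounds and do not describe typical behavior under independent noise.

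\begin{table}[h]
\centering
\caption{Guaranteed asymptotic range for \(\rho=0.025\), so that \(Q=20\). The last column bounds the number of epochs that \TVote needs to reach \(\Delta\).}
\label{tab:comparison}
\begin{tabular}{rrccc}
\toprule
\(n\) & \(f\) & \SpikeTrim, Equation~\eqref{eq:spiketrim} & \(\Delta\) & Epochs\\
\midrule
7 & 2 & 0.150 & \(1/20=0.050\) & 7\\
61 & 20 & 1.000 & \(1/20=0.050\) & 7\\
40 & 8 & 0.075 & \(1/31\approx0.032\) & 7\\
100 & 3 & 0.052 & \(1/191\approx0.005\) & 10\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

We have not optimized the constants of \NVote. Equation~\eqref{eq:gain} requires \(pk\ge1280\), so the construction pays off only with precise timing or large redundancy. At the sizes in Table~\ref{tab:comparison}, \TVote is the relevant protocol. Both analyses assume exact local arithmetic and a committee assignment known to all nodes. We report no experiments.

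The lower bound for \(\lambda>0\) assumes the contraction in Equation~\eqref{eq:contraction} and \(\lambda\le1/20\). It does not determine the floor for slower protocols or for larger overshoot. When \(\nu\) is not an integer, the exponents in Equation~\eqref{eq:tradeoff} differ by less than one. Corollary~\ref{cor:exponent} removes this difference for fixed \(n\), \(f\), and \(\lambda\), but not uniformly. The exact floor \(\Delta\) depends on the absence of a trusted epoch number, as Remark~\ref{rem:clock} shows.

\section{Conclusion}
\label{sec:conclusion}

The sender labels that protect a spike-time interface from flooding can also increase its precision. For deterministic protocols that start in arbitrary states and do not read the epoch number, ordinary validity gives the exact floor \(1/(1+\lfloor n(Q-1)/(3f+1)\rfloor)\). With a small fixed proportional overshoot and contraction by \(3/4\) in every epoch, the optimal floor has order \(\rho^{n/(3f+1)}\). In both regimes, the lower bound comes from the need for \(3f+1\) labels, at every location in the first and at every scale in the second.

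It remains open whether the exponent \(n/(3f+1)\) persists for every fixed \(\lambda\). Vector-valued states are a second open case, since both the voting step and the gap inequality use the order of the line.

\end{document}
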